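# Counting the Metrics Against Which an Approval-Based Multiwinner Rule Is Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approval-based multiwinner rule is robust against a distance metric if it recovers a ground truth committee from any noise that decreases with the distance from it. We ask how many metrics a rule is robust against, and answer this asymptotically for all Thiele rules with a fixed committee size. Multiwinner approval voting (AV) has been regarded as the most robust of the common rules, and Chamberlin–Courant as the least robust. We show that every Thiele rule other than AV, including Chamberlin–Courant, is robust against exponentially more metrics than AV. All these rules share the first two terms of the exponent, and AV departs from them in the second. If we count only metrics that ignore the names of the alternatives, the comparison is reversed: AV beats every other Thiele rule by an unbounded factor.

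## 1 Introduction

When votes are imperfect observations of a correct answer, a voting rule can be judged by the kinds of error it withstands. Caragiannis et al. (2016) describe a kind of error by a distance metric $d$. A rule is *monotone robust* against $d$ if, given enough votes, it finds the ground truth under every noise model in which closer votes are more likely.

Caragiannis, Kaklamanis, Karanikolas, and Krimpas (2020) brought this notion to approval-based committee elections. Among approval-based counting choice (ABCC) rules, they show that only the modal committee rule is robust against all metrics. They characterize the metrics against which multiwinner approval voting (AV) is robust, and call them *majority-concentric*. They also show that the Chamberlin–Courant rule (CC) fails even against the discrete metric. On this evidence they suggest an informal hierarchy, with AV ahead of the other well-known rules and CC last.

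Every rule thus comes with a class of metrics. We ask *how large this class is*. The question is a finite one, since robustness depends only on how the metric orders the pairs of sets of alternatives, and every order arises from some metric. We measure a rule $f$ by the fraction $\beta_m(f)$ of the orders against which it is robust, where $m$ is the number of alternatives.

We estimate this fraction for all Thiele rules. For a fixed committee size $k\ge2$, write $\beta_m(f)=4^{-m\binom mk\theta_m(f)}$. Our main result is

$$
\theta_m(f)=\frac k4\ln m+O(\ln\ln m)+
\begin{cases}
\kappa\,k\,(\ln m)^{1/3}&\text{if } f \text{ is AV},\\
\kappa\,k^{1/3}(\ln m)^{1/3}&\text{otherwise,}
\end{cases}\tag{1}
$$

where $\kappa\approx0.928$ comes from the first zero of the Airy function. So, with many alternatives, AV is the *least* robust Thiele rule. Roughly, a committee stays ahead under AV only if each of its $k$ members stays above a barrier of its own. Under any other Thiele rule, it is essentially enough that the total score of the committee stays above a single barrier.

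After the definitions in Section 2, we attach a cone to each rule and estimate its principal eigenvalue (Section 3). We then show that $\theta_m(f)$ equals this eigenvalue up to $o(1)$ (Section 4). In Section 5 we count alternative-independent metrics, and there the suggested superiority of AV does hold. AV is robust against a fraction $(1+o(1))/((k+1)m)$ of them, and every other Thiele rule against a fraction $o(1/m)$. Section 6 extends (1) to metrics with ties and lists open problems.

### 1.1 Further related work

Allouche et al. (2022) study the estimation of a ground truth committee by maximum likelihood. Faliszewski et al. (2026) consider a different notion of robustness, namely the effect of small changes to a profile. We know of no earlier estimate of the number of metrics against which a rule is monotone robust, apart from rules that are robust against all of them (Caragiannis et al., 2014, 2020).

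Our analysis is related to the *pursuit problem*, in which one Brownian particle must stay ahead of $n$ independent others. Its survival exponent is asymptotic to $\frac14\ln n$ (Kesten, 1992; Li and Shao, 2002; see also Molchan, 2020). Here the particles are committees, their scores are correlated, and the comparison of rules is decided by the second term. Ben-Naim and Krapivsky (2010a) derive the Airy term for circular cones, which is our Lemma 4. In a companion paper (2010b), they approximate regions by circular cones of the same solid angle. Theorem 6 shows that the Gaussian form of this approximation is correct to second order for all Thiele rules except AV.

We also use the replacement method of Lindeberg (1922) and cyclic shifts in the manner of Spitzer (1956).

## 2 Preliminaries

Let $A$ be a set of $m$ alternatives. A *vote* is any subset of $A$, and a *committee* is a subset of size $k$. There are $N=2^m$ votes and $D=\binom mk$ committees. We fix $k\geq2$ and the rule, and take $m$ sufficiently large. Hidden constants may depend on $k$ and on the rule.

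### 2.1 Thiele rules and robustness

A *Thiele rule* is given by a function $f(x)=w_1+\dots+w_x$ on $\{0,\dots,k\}$, with non-negative weights that are not all zero. A vote $S$ gives the score $f(|W\cap S|)$ to committee $W$, and the committees of highest total score win. Scaling $f$ does not change the rule. AV has equal weights, proportional approval voting (PAV) has $w_i=1/i$, and CC has weights $1,0,\dots,0$. We put $b=f(k)$.

A *noise model* specifies a distribution $\Pr[\cdot\,|\,U]$ over votes for each ground truth committee $U$. Given a metric $d$ on $2^A$, the model is *$d$-monotonic* if $\Pr[S|U]>\Pr[S'|U]$ holds exactly when $d(U,S)<d(U,S')$. A rule is *(monotone) robust against $d$* if, for every such model and every $U$, the probability that $U$ is the unique winner tends to $1$ as the number of independent votes grows.

With $U$ understood, the *margin* of a vote $S$ against a committee $V\ne U$ is

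$$\Delta_V(S)=f(|U\cap S|)-f(|V\cap S|)\in[-b,b].$$

The margin $\Delta_V(\mathcal B)$ of a class $\mathcal B$ of votes is the sum of their margins. By symmetry, the class of all votes of any given size has margin zero. A *ball* around $U$ is a class $\{S:d(U,S)\le r\}$ with $r\geq 0$. The next lemma is the summation-by-parts argument that Caragiannis et al. (2020) use for AV.

**Lemma 1.** *If some ball around some $U$ has negative margin against some $V$, then $f$ is not robust against $d$. If, for all $U\neq V$, all balls around $U$ have non-negative margin against $V$ and at least one has positive margin, then $f$ is robust against $d$.*

*Proof.* The $d$-monotonic distributions for $U$ are those of the form $\sum_{\mathcal B}p_{\mathcal B}\mathbf 1_{\mathcal B}$, where the sum is over the balls, $p_{2^A}\ge0$, and all other coefficients are positive. The expected margin of a vote is $\sum_{\mathcal B}p_{\mathcal B}\Delta_V(\mathcal B)$. In the first case, we can make it negative by letting one coefficient dominate. In the second case, it is always positive. The law of large numbers gives both claims. ∎

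**Lemma 2.** *There is a constant $\delta>0$ with the following property. For every $U$ and either sign, there is a class $\mathcal G^\pm$ of the form $\{S:|S\cap U|=x\}$ on which, for every $V\ne U$, the function $\pm\Delta_V$ is non-negative and has average at least $\delta$.*

*Proof.* Let $r$ and $r'$ be the last and the first index of a positive weight. Take $x=r$ for $\mathcal G^+$ and $x=r'-1$ for $\mathcal G^-$. These votes give $U$ the highest and the lowest possible score, respectively, so the signs are as claimed.

Fix $a\in U\setminus V$. At least a fraction $2^{-k}/k$ of the votes in $\mathcal G^+$ contain $a$ and avoid $V\setminus U$, and these have $\Delta_V\ge w_r$. At least the same fraction of $\mathcal G^-$ avoid $a$ and contain $V\setminus U$, and these have $\Delta_V\le-w_{r'}$. ∎

### 2.2 Counting metrics

Give each unordered pair $\{X,Y\}$ of distinct subsets of $A$ an independent uniform *label* $\tau_{X,Y}\in(0,1)$, and set $d(X,Y)=1+\tau_{X,Y}$. All non-zero distances lie between $1$ and $2$, so $d$ is a metric. It orders the pairs uniformly at random.

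**Definition 1.** We denote by $\beta_m(f)$ the probability that $f$ is robust against this metric. The *robustness exponent* $\theta_m(f)$ is defined by $\beta_m(f)=4^{-mD\,\theta_m(f)}$.

### 2.3 The cone of a rule

The functions $\chi_T(S)=(-1)^{|T\setminus S|}$ are orthonormal with respect to a uniformly random vote $S$. We can expand

$$f(|W\cap S|)=\sum_{T\subseteq W}c_{|T|}\,\chi_T(S),\tag{2}$$

where $c_0,\dots,c_k$ do not depend on $m$ or $W$. We have $c_1=2^{-k}\sum_i\binom{k-1}{i-1}w_i>0$. Moreover, $c_2=\dots=c_k=0$ if and only if $f$ is AV. We scale $f$ so that $\sum_{r\ge1}\binom krc_r^2=1$.

Consider the Euclidean space with one coordinate for each non-empty $T\subseteq A$ of size at most $k$. For a committee $W$, let $g_W$ be the unit vector with entry $c_{|T|}$ if $T\subseteq W$ and entry $0$ otherwise. By (2),

$$\frac1N\sum_{S}\Delta_V(S)\Delta_{V'}(S)=\langle g_U-g_V,\,g_U-g_{V'}\rangle.\tag{3}$$

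**Definition 2.** The *cone* of $f$ is $C_f=\{z:\langle g_U-g_V,z\rangle>0\text{ for all }V\ne U\}$.

Let $\gamma$ be the standard Gaussian measure, in any dimension. The *principal eigenvalue* of a non-empty open set $G$ is

$$\lambda(G)=\inf_\phi\frac{\frac12\int|\nabla\phi|^2\,d\gamma}{\int\phi^2\,d\gamma}.$$

The infimum is over non-zero smooth functions with compact support in $G$ or, equivalently, over non-zero Lipschitz functions that vanish outside $G$. Enlarging $G$ cannot increase $\lambda(G)$, and products of test functions give $\lambda(G\times G')\le\lambda(G)+\lambda(G')$. For half-lines we write $\mu(L)=\lambda((L,\infty))$.

Let $Z_s$ be the stationary Ornstein–Uhlenbeck process whose coordinates are independent and have covariance $e^{-|s-s'|/2}$, and let $P_s$ be its semigroup. We use three classical inequalities, all valid in every dimension.

**Lemma 3.**

*a. (Ehrhard, 1984; see also Betta et al., 2007.) If $\gamma(G)=\gamma((L,\infty))$, then $\lambda(G)\ge\mu(L)$.*

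*b. (The logarithmic Sobolev inequality of Gross, 1975, in dual form.) For smooth compactly supported $\phi$ and locally bounded measurable $H\le0$,*

$$\int H\phi^2\,d\gamma\le2\int|\nabla\phi|^2\,d\gamma+\ln\Big(\int e^H\,d\gamma\Big)\int\phi^2\,d\gamma.$$

*c. (Nelson, 1973.) $\|P_{\ln3}\,\phi\|_{L^4(\gamma)}\le\|\phi\|_{L^2(\gamma)}$.*

## 3 An Eigenvalue That Separates AV from the Other Thiele Rules

We estimate $\lambda(C_f)$ by comparing the cone with half-lines and polyhedra. Let $-\alpha=-2.338\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and put $\kappa=2^{-4/3}\alpha$. The following expansion appears in Ben-Naim and Krapivsky (2010a, Eq. 24). We include a proof for the error term.

**Lemma 4.** *As $L\to\infty$, we have $\mu(L)=L^2/8+2^{-5/3}\alpha L^{2/3}+O(1)$.*

*Proof.* Substituting $\phi(x)=e^{x^2/4}\psi(x-L)$ and integrating by parts gives

$$\mu(L)=\frac{L^2}8-\frac14+\inf_\psi\int_0^\infty\Big(\frac12\psi'(y)^2+\Big(\frac{Ly}4+\frac{y^2}8\Big)\psi(y)^2\Big)dy,$$

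where $\psi(0)=0$ and $\int_0^\infty\psi^2\,dy=1$. Without the non-negative term $y^2/8$, the infimum is $2^{-5/3}\alpha L^{2/3}$ and is attained by a multiple of $\mathrm{Ai}((L/2)^{1/3}y-\alpha)$. For this function, the omitted term contributes $O(L^{-2/3})$. ∎

Consequently, if $L>0$ and $L^2=2j\ln m+O(\ln\ln m)$ for a fixed $j\geq1$, then

$$\mu(L)=\frac j4\ln m+\kappa(j\ln m)^{1/3}+O(\ln\ln m).\tag{4}$$

For $j=1,\dots,k$, define $u_j=\sqrt{2j\ln m+4\ln\ln m}$.

**Lemma 5.** *Let $G$ be defined by constraints $\langle v,z\rangle<u_j$ with unit vectors $v$, where there are $O(m^j)$ constraints for each $j=1,\dots,k$. Then $\lambda(G)=o(1)$.*

*Proof.* Let $\phi(z)$ be the minimum of $1$ and of all the numbers $u_j\max\{0,u_j-\langle v,z\rangle\}$. This function vanishes outside $G$ and is $u_k$-Lipschitz. It equals $1$ unless $\langle v,z\rangle>u_j-1/u_j$ for some constraint. For a given constraint, that event has measure at most $e^{1-u_j^2/2}=e\,m^{-j}\ln^{-2}m$. Hence $\int\phi^2d\gamma=1-o(1)$ and $\int|\nabla\phi|^2d\gamma=O(u_k^2\ln^{-2}m)=o(1)$. ∎

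**Theorem 6.** *For every Thiele rule $f$, the eigenvalue $\lambda(C_f)$ is given by the right-hand side of (1).*

*Proof.* We treat the two cases separately.

**Rules other than AV.** The vectors $g_W$ are distinct, so the $D$ congruent cones obtained by varying $U$ partition the space up to a null set. Thus $\gamma(C_f)=1/D$. The half-line of this measure starts at a point $L$ with $L^2=2k\ln m+O(\ln\ln m)$. Lemma 3a and (4) give the lower bound.

For the upper bound, let $V$ be a committee with $|V\setminus U|=j$, and put

$$\rho_j=\langle g_U,g_V\rangle=\sum_{r\ge1}\binom{k-j}rc_r^2 .$$

We have $\binom{k-j}r\le(1-j/k)^r\binom kr$, and $c_r\ne0$ for some $r\ge2$. Therefore

$$1-\rho_j>j/k\qquad\text{for }1\le j<k.\tag{5}$$

Split the space into three orthogonal parts. The first is the line through $g_U$. The second, $E_1$, is the orthogonal complement of this line within the coordinates $T\subseteq U$. The third, $E_2$, consists of all remaining coordinates. The part of $g_V$ in the coordinates $T\subseteq U$ has squared norm $\rho_j$. So

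$$g_V=\rho_jg_U+g'_V+\sqrt{1-\rho_j}\;v_V,$$

where $g'_V\in E_1$ has norm at most $1$ and $v_V\in E_2$ is a unit vector. If $j=k$, then $g_V=v_V$.

Consider the set of points $z=xg_U+z_1+z_2$, with $z_i\in E_i$, that satisfy

$$x>u_k,\qquad|z_1|<1,\qquad\langle v_V,z_2\rangle<u_{|V\setminus U|}\ \text{ for all }V\ne U.$$

We claim that it lies in $C_f$. For $j=k$, the inequality $\langle g_U-g_V,z\rangle>0$ is immediate. For $j<k$,

$$\langle g_U-g_V,z\rangle>(1-\rho_j)u_k-1-\sqrt{1-\rho_j}\;u_j .$$

The right-hand side tends to infinity by (5), because $u_j/u_k\to\sqrt{j/k}$. This proves the claim.

The set is a product of three factors. The first has eigenvalue $\mu(u_k)$. The second is a unit ball of fixed dimension and has eigenvalue $O(1)$. The third has eigenvalue $o(1)$ by Lemma 5. Hence $\lambda(C_f)\le\mu(u_k)+O(1)$, and (4) applies.

**The rule AV.** Only the singleton coordinates $z_a$ are constrained. With $\bar z=\max_{a\notin U}z_a$, the cone is $\{z:z_a>\bar z\text{ for all }a\in U\}$. In these coordinates it contains $(u_1,\infty)^k\times(-\infty,u_1)^{m-k}$, so Lemma 5 gives $\lambda(C_{\rm AV})\le k\mu(u_1)+o(1)$.

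For the lower bound, let $\phi$ be smooth with compact support in the cone and $\int\phi^2d\gamma=1$. Let $a\in U$. As a function of $z_a$ alone, $\phi$ is supported in $(\bar z,\infty)$, so

$$\frac12\int(\partial_a\phi)^2d\gamma\ge\int\mu(\bar z)\phi^2d\gamma.$$

Next, apply Lemma 3b with $H=-4k\mu(\bar z)$ in the variables $(z_a)_{a\notin U}$, and integrate over the other variables. This gives

$$\frac12\sum_{a\notin U}\int(\partial_a\phi)^2d\gamma\ge-k\int\mu(\bar z)\phi^2d\gamma-\frac14\ln\int e^{-4k\mu(\bar z)}d\gamma.$$

Adding these $k+1$ inequalities, we obtain $\lambda(C_{\rm AV})\ge-\frac14\ln\int e^{-4k\mu(\bar z)}d\gamma$.

Let $L=\sqrt{2\ln m-6\ln\ln m}$. Each coordinate exceeds $L$ with probability $\Theta(m^{-1}\ln^{5/2}m)$, so $\gamma(\bar z\le L)=e^{-\Omega(\ln^{5/2}m)}$. The function $\mu$ is non-negative and non-decreasing, and $\mu(L)=O(\ln m)$. Thus

$$\int e^{-4k\mu(\bar z)}d\gamma\le e^{-4k\mu(L)}+\gamma(\bar z\le L)\le2e^{-4k\mu(L)},$$

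and $\lambda(C_{\rm AV})\ge k\mu(L)-1$. By (4) with $j=1$, both bounds have the required form. ∎

## 4 AV Is the Least Robust Thiele Rule

In this section, $\lambda=\lambda(C_f)$, which is $O(\ln m)$ by Theorem 6. As a ball around $U$ grows, it collects the votes in random order, and its margins must never become negative. We treat the middle of this process by Gaussian approximation and its two ends by a change of measure.

Set

$$n_0=\lceil e^{\ln^2m}\rceil,\qquad n_1=n_0^4,\qquad I=[n_0/N,\,1-n_0/N],\qquad\sigma(t)=\sqrt{Nt(1-t)}.$$

Note that $n_0$ exceeds every power of $m$, while $n_1=N^{o(1)}$. For a class $\mathcal R$ of votes with independent uniform labels $\tau_S\in(0,1)$, define

$$X_V(t)=\frac1{\sigma(t)}\sum_{S\in\mathcal R}\big(\mathbf 1[\tau_S\le t]-t\big)\Delta_V(S).$$

**Lemma 7.** *Uniformly over $|u|\le1/m$ and over classes $\mathcal R$ that omit at most $N^{1/4}$ votes,*

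$$\Pr[X_V(t)\ge u\text{ for all }V\ne U\text{ and }t\in I]=4^{-m\lambda}e^{O(\ln^3m)}.$$

The proof is in the Appendix. The next lemma handles the ends.

**Lemma 8.** *Let $S_1,\dots,S_{n_1}$ be independent uniform votes, and fix a sign. With probability at least $e^{-O(\ln^6m)}$, the following holds for all $V\ne U$: the sum $\pm\sum_{i\le j}\Delta_V(S_i)$ is non-negative for every $j\le n_1$, and is at least $n_0^2$ for $j=n_1$.*

*Proof.* Call this event $E$. Let $\epsilon_i=\min\{1,\ln^2m/\sqrt i\}$. Consider a second product distribution $Q$, under which $S_i$ is uniform on $\mathcal G^\pm$ with probability $\epsilon_i$ and uniform on $2^A$ otherwise.

Under $Q$, the sums with $j\le\ln^4m$ have only non-negative terms. For larger $j$, the sum has expectation at least $\delta\sqrt j\ln^2m$ by Lemma 2. By Hoeffding's inequality, it is smaller than $\sqrt j$ with probability $e^{-\Omega(\ln^4m)}$. There are only $e^{O(\ln^2m)}$ pairs $(V,j)$, so $Q(E)\ge1/2$.

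Let $q$ be the density of $Q$ with respect to the uniform distribution. Since $|\mathcal G^\pm|\ge2^{-k}N$,

$$\mathbb E[q^2]\le\prod_{i\le n_1}(1+2^k\epsilon_i^2)=e^{O(\ln^6m)}.$$

The Cauchy–Schwarz inequality gives $\Pr[E]\ge Q(E)^2/\mathbb E[q^2]$. ∎

**Theorem 9.** *Every Thiele rule $f$ satisfies $\theta_m(f)=\lambda(C_f)+O(m^{-1}\ln^6m)$. In particular, (1) holds.*

*Proof.* We must show that $\beta_m(f)=\big(4^{-m\lambda}e^{O(\ln^6m)}\big)^D$. Call a vote *ordinary* if it is not a committee. The families of labels $(\tau_{U,S})_{S\text{ ordinary}}$ are independent for different committees $U$. They are also independent of the labels of pairs of committees.

**Upper bound.** Fix $U$, and let $\mathcal R$ be the class of ordinary votes, with labels $\tau_S=\tau_{U,S}$. This class has margin zero. So the ball of radius $1+t$ around $U$ has margin at most $\sigma(t)X_V(t)+bD$ against $V$. If $f$ is robust, Lemma 1 implies

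$$X_V(t)\ge-bD/\sigma(t)\ge-1/m\qquad\text{for all }V\ne U,\ t\in I.$$

These events are independent for the $D$ choices of $U$, and Lemma 7 bounds the probability of each.

**Lower bound.** Fix $U$ and sort the ordinary votes by distance from $U$. Let the *head* $\mathcal H$ be the first $n_1$ of them, the *tail* $\mathcal T$ the last $n_1$, and $\mathcal R$ the rest. Let $E_U$ be the event that:

1. the head satisfies the conclusion of Lemma 8 with sign $+$, and the tail, read backwards, satisfies it with sign $-$;
2. $\Delta_V(\mathcal H\cup\mathcal P)>bD$ for every $V\ne U$ and every prefix $\mathcal P$ of $\mathcal R$;
3. all labels in the head are below $N^{-1/2}$, and all labels in the tail are above $1-N^{-1/2}$.

The joint distribution of head and tail is within total variation distance $O(n_1^2/N)=N^{-1+o(1)}$ of that of $2n_1$ independent uniform votes. So condition 1 has probability at least $e^{-O(\ln^6m)}$.

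Fix a head and a tail that satisfy condition 1. The order of $\mathcal R$ is still uniform, and we generate it with fresh independent labels $\tau_S$. Let $\mathcal P_t$ be the prefix of votes whose fresh label is at most $t$. The margins of $\mathcal H$, $\mathcal R$, and $\mathcal T$ sum to zero, so

$$\Delta_V(\mathcal H\cup\mathcal P_t)=(1-t)\Delta_V(\mathcal H)-t\Delta_V(\mathcal T)+\sigma(t)X_V(t)\ge n_0^2+\sigma(t)X_V(t).$$

By Lemma 7, all $X_V$ are non-negative on $I$ with probability $4^{-m\lambda}e^{O(\ln^3m)}$. By the Chernoff bound, at most $2n_0$ labels fall on each side of $I$, except with the much smaller probability $2e^{-n_0/3}$. In that case $|\sigma(t)X_V(t)|\le3bn_0$ for $t\notin I$. Since $n_0^2-3bn_0>bD$, condition 2 has conditional probability at least $4^{-m\lambda}e^{-O(\ln^3m)}$.

Condition 3 depends only on the sorted values of the original labels, which are independent of the order of the votes. Its probability tends to $1$ because $n_1=o(\sqrt N)$. Altogether, $\Pr[E_U]\ge4^{-m\lambda}e^{-O(\ln^6m)}$.

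Let $E_0$ be the event that all pairs of committees have labels in $[N^{-1/2},1-N^{-1/2}]$. Its probability is at least $1-D^2N^{-1/2}$. The event $E_0$ and the $D$ events $E_U$ are mutually independent. Suppose that they all occur. Then each ball around $U$ is of one of three kinds.

- It consists of $U$ and a prefix of the head. Its margins are non-negative by condition 1, as $\Delta_V(U)\ge0$.
- It is the complement of a suffix of the tail. Its margins are non-negative by condition 1, as $\Delta_V(2^A)=0$.
- It consists of the head, a prefix of $\mathcal R$, and some committees. Its margins are positive by condition 2.

The ball of radius $3/2$ is of the third kind, so $f$ is robust by Lemma 1. ∎

By the characterization of Caragiannis et al. (2020), $\beta_m(\mathrm{AV})$ is the fraction of metrics that are majority-concentric. Theorem 9 therefore counts these metrics, and it yields the following comparison.

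**Corollary 10.** *For every Thiele rule $f$ other than AV, and in particular for PAV and CC,*

$$\log_4\frac{\beta_m(f)}{\beta_m(\mathrm{AV})}=(\kappa+o(1))\,(k-k^{1/3})\,m\binom mk(\ln m)^{1/3}.$$

*Thus only a vanishing fraction of the metrics against which $f$ is robust are majority-concentric.*

## 5 AV Is the Most Robust Thiele Rule for Alternative-Independent Metrics

A metric is *alternative-independent* if $d(X,Y)$ is determined by $|X|$, $|Y|$, and $|X\cap Y|$.

**Definition 3.** We define $\beta^{\rm ind}_m(f)$ like $\beta_m(f)$, except that pairs that differ by a renaming of the alternatives share one label.

Put $M=m-k$. The *type* of a vote $S$ is $(x,z)=(|S\cap U|,|S\setminus U|)$. Apart from the type of $U$ itself, there are $n=(k+1)(M+1)-1$ types. The metric arranges them in a uniformly random order, which is the same for every $U$.

Let the *weight* $\omega_j(x,z)$ be the margin of the class of votes of type $(x,z)$ against a committee $V$ with $|V\setminus U|=j$. The sum of $\omega_j$ over the $n$ types is $-\Delta_V(U)\in[-b,0]$. Call an order of the $n$ types *$j$-good* if every suffix has non-positive $\omega_j$-sum, and *good* if it is $j$-good for all $j=1,\dots,k$.

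The balls around $U$ are the complements of the suffixes. By Lemma 2, their margins against $V$ are not all zero. Hence, by Lemma 1, $f$ is robust if and only if the order is good.

We will count the good cyclic rotations of a random order. The next two lemmas show that there is rarely more than one.

**Lemma 11.** *There is a constant $\nu$ such that every interval of length $b$ contains the weights $\omega_k$ of at most $\nu$ types.*

*Proof.* Fix $x$ and a committee $V$ disjoint from $U$. Write $f(i)=\sum_{r=0}^{r_0}e_r\binom ir$, where $e_{r_0}\ne0$ and $1\le r_0\le k$. The average of $\binom{|V\cap S|}r$ over the votes of type $(x,z)$ is $\binom kr\binom zr/\binom Mr$. Hence $\omega_k(x,z)=\binom kx\binom Mzp(z)$, where $p$ is a polynomial of degree $r_0$ whose leading coefficient has absolute value $\Omega(M^{-k})$. It follows that

$$\omega_k(x,z+1)-\omega_k(x,z)=\binom kx\binom Mz\frac{q(z)}{z+1},\qquad q(z)=(M-z)p(z+1)-(z+1)p(z).$$

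The polynomial $q$ has degree $r_0+1$, and its leading coefficient is $-2$ times that of $p$.

Discard the $O(1)$ values of $z$ that lie outside $[k+2,M-k-2]$ or within distance $1$ of a complex root of $q$. For the remaining values, $|q(z)|=\Omega(M^{-k})$ and $\binom Mz/(z+1)=\Omega(M^{k+1})$, so the difference above exceeds $b$ in absolute value. These values form $O(1)$ runs of consecutive integers, and $q$ has constant sign on each run. So each run contributes at most one weight to the interval. ∎

**Lemma 12.** *The probability that both the random order and some other rotation of it are $k$-good is $O(n^{-2}\ln n)$.*

*Proof.* Suppose that this happens, and let $s_0=0,s_1,\dots,s_n$ be the prefix sums of $\omega_k$. Then $-b\le s_n\le s_i$ for all $i$. Cut the order after every position $i\ge1$ with $s_i\le\min_{i'<i}s_{i'}$. There is a cut at $n$, and another where the second $k$-good rotation ends. We obtain $r\ge2$ blocks. Each block has its sum in $[-b,0]$, and its non-empty proper prefixes have positive sums.

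Fix block lengths $l_1,\dots,l_r$. We bound the probability that the blocks have these two properties. Reveal the blocks from shortest to longest, one type at a time. When the last type of the $i$-th revealed block is drawn, at least $(r-i)n/r$ types are available. By Lemma 11, at most $\nu$ of them bring the sum into $[-b,0]$. So the first property has probability at most

$$\prod_{i=1}^{r-1}\frac{\nu r}{(r-i)n}=\Big(\frac\nu n\Big)^{r-1}\frac{r^r}{r!}\le\Big(\frac{e\nu}n\Big)^{r-1}.$$

A block with non-positive sum has at most one rotation with the second property, since two such rotations would split it into two arcs with positive sums. Given the contents of the blocks, the second property therefore has probability at most $\prod_i1/l_i$.

The longest block has length at least $n/r$, so the sum of $\prod_i1/l_i$ over all choices of lengths is at most $\frac{r^2}n(1+\ln n)^{r-1}$. The total probability is at most

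$$\sum_{r\ge2}\frac{r^2}n\Big(\frac{e\nu(1+\ln n)}n\Big)^{r-1}=O(n^{-2}\ln n).\qquad∎$$

**Theorem 13.** *We have $\beta_m^{\rm ind}(\mathrm{AV})=\frac{1+o(1)}{(k+1)m}$, while $\beta_m^{\rm ind}(f)=o(1/m)$ for every other Thiele rule $f$.*

*Proof.* Let $R$ be the number of good rotations of the random order. Each rotation is uniformly distributed, so Lemma 12 gives

$$n\,\beta_m^{\rm ind}(f)=\mathbb E[R]=\Pr[R\ge1]+O(n^{-1}\ln n).\tag{6}$$

For AV we have $\omega_j=j\omega_1$. The rotation that ends at a position of minimum prefix sum is good, because the total sum is non-positive. Thus $R\ge1$ always, and the first claim follows.

Now let $f$ be another rule. By (6), it suffices to show that $\Pr[R\ge1]\to0$. For $j\in\{1,k\}$, let $B_j(t)$ be the total $\omega_j$-weight of the types with label at most $t$, divided by $\binom{2M}M^{1/2}$. If a good rotation ends at some position, then the prefix sums of $\omega_1$ and of $\omega_k$ at that position are both within $b$ of their minima. So $R\ge1$ implies

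$$\Psi(B):=\min_t\big(B_1(t)+B_k(t)\big)-\min_tB_1(t)-\min_tB_k(t)\le2b\binom{2M}M^{-1/2}.\tag{7}$$

We next find the limit of $B=(B_1,B_k)$. Let $\bar\Delta_j(x)$ be the average of $\Delta_V(S)$ over all votes with $|S\cap U|=x$, where $|V\setminus U|=j$. As $z/M\to1/2$, the average over the type $(x,z)$ tends to $\bar\Delta_j(x)$. The numbers $\binom Mz^2/\binom{2M}M$ form a probability distribution that concentrates at $z/M=1/2$, and their maximum tends to zero. Hence the largest jump of $B$ tends to zero, and

$$\binom{2M}M^{-1}\sum_{x,z}\omega_i(x,z)\,\omega_j(x,z)\ \longrightarrow\ \Sigma_{ij}:=\sum_x\binom kx^2\bar\Delta_i(x)\bar\Delta_j(x).$$

For $|S\cap U|=x$, put $K_r(x)=\sum_{T\subseteq U,\,|T|=r}\chi_T(S)$. These functions are linearly independent. Averaging (2) removes all terms with $T\not\subseteq U$ and gives

$$\bar\Delta_k=\sum_{r\ge1}c_rK_r,\qquad\bar\Delta_1=\sum_{r\ge1}\frac rk\,c_rK_r.$$

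At least two of $c_1,\dots,c_k$ are non-zero, so $\bar\Delta_1$ and $\bar\Delta_k$ are linearly independent. The $2\times2$ matrix $\Sigma$ is therefore non-singular.

By Lindeberg's central limit theorem, the finite-dimensional distributions of $B$ converge to those of a planar Brownian bridge $B^*$ with covariance matrix $\Sigma$. For tightness, we use Theorem 24.1 of Billingsley (1968): if a list of numbers has sum $0$, sum of squares $1$, and largest absolute value tending to $0$, then the partial sums of a random permutation of it converge to a Brownian bridge. Up to scaling and a negligible centering, each $B_j$ is such a process composed with the empirical distribution function of the labels. That function tends uniformly to the identity in probability. So $B$ converges in distribution to $B^*$.

The functional $\Psi$ is continuous in the uniform norm, so (7) gives $\limsup\Pr[R\ge1]\le\Pr[\Psi(B^*)=0]$. If $\Psi(B^*)=0$, both coordinates of $B^*$ attain their minima at the same time, which is almost surely less than $1$. Then the convex hull of $B^*[0,t]$ has a corner for some rational $t<1$.

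On $[0,t]$, the law of $B^*$ is absolutely continuous with respect to an invertible linear image of planar Brownian motion. The convex hull of a planar Brownian path almost surely has a $C^1$ boundary (see Cranston et al., 1989). Hence $\Pr[\Psi(B^*)=0]=0$. ∎

## 6 Discussion and open problems

Among Thiele rules, the advantage of AV depends on the symmetry of the noise. For alternative-independent metrics, all its comparisons with rival committees collapse into one. Without this symmetry, it must protect each of the $k$ true members separately.

The discrete metric, against which CC fails, has many ties, and Definition 1 gives no weight to ties. This is not the source of Corollary 10. *Theorem 9 remains true if we count all weak orders of the pairs.*

To see this, let $p=\binom N2$. Draw a positive integer $K$ with probability proportional to $K^p2^{-K}$, and round all labels up to multiples of $1/K$. A weak order with $j$ classes receives weight $\sum_K\binom Kj2^{-K}=2$, so the result is uniform. We have $\Pr[K<N]\le N^p/p!$, which is negligible compared with $\beta_m(f)$. So fix $K\ge N$.

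Rounding only removes balls, and it keeps one of the third kind. The lower bound is therefore unchanged. For the upper bound, fix $U$. Except with probability $N/(m^2)!$, no $m^2$ ordinary votes receive the same rounded label. Robustness then implies $X_V(t)\ge-b(D+m^2)/\sigma(t)\ge-1/m$ on $I$. The exceptional events depend on disjoint sets of labels for different $U$, so the upper bound is unchanged as well.

Our results are asymptotic, and we have not estimated how many alternatives are needed before the second term of (1) decides the comparison. Is $\lambda(C_f)\le\lambda(C_{\rm AV})$ for all $m$ and $k$? The error term also leaves open which of PAV and CC is robust against more metrics. Finally, it would be interesting to let $k$ grow with $m$, to treat ABCC rules whose scores depend on the size of the vote, and to find the order of magnitude of $\beta_m^{\rm ind}(f)$ for rules other than AV.

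## References

T. Allouche, J. Lang, and F. Yger. Multi-winner approval voting goes epistemic. arXiv:2201.06655, 2022.

E. Ben-Naim and P. L. Krapivsky. Kinetics of first passage in a cone. arXiv:1009.0238, 2010a.

E. Ben-Naim and P. L. Krapivsky. First-passage exponents of multiple random walks. arXiv:1009.0239, 2010b.

M. F. Betta, F. Chiacchio, and A. Ferone. Isoperimetric estimates for the first eigenfunction of a class of linear elliptic problems. *Z. Angew. Math. Phys.*, 58:37–52, 2007.

P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

I. Caragiannis, A. D. Procaccia, and N. Shah. Modal ranking: A uniquely robust voting rule. In *AAAI*, 2014.

I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? *ACM Trans. Econ. Comput.*, 4(3), 2016.

I. Caragiannis, C. Kaklamanis, N. Karanikolas, and G. A. Krimpas. Evaluating approval-based multiwinner voting in terms of robustness to noise. In *IJCAI*, pages 74–80, 2020. Full version: arXiv:2002.01776.

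M. Cranston, P. Hsu, and P. March. Smoothness of the convex hull of planar Brownian motion. *Ann. Probab.*, 17:144–150, 1989.

A. Ehrhard. Inégalités isopérimétriques et intégrales de Dirichlet gaussiennes. *Ann. Sci. École Norm. Sup.*, 17:317–332, 1984.

P. Faliszewski, G. Gawron, and B. Kusek. Robustness of approval-based multiwinner voting rules. arXiv:2601.19706, 2026.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97:1061–1083, 1975.

H. Kesten. An absorption problem for several Brownian motions. In *Seminar on Stochastic Processes 1991*. Birkhäuser, 1992.

W. V. Li and Q.-M. Shao. A normal comparison inequality and its applications. *Probab. Theory Related Fields*, 122:494–508, 2002.

J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.*, 15:211–225, 1922.

G. Molchan. Leadership exponent in the pursuit problem for 1-D random particles. arXiv:2003.01550, 2020.

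E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12:211–227, 1973.

F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.

## A Appendix

*Proof of Lemma 7.* Put

$$s(t)=\ln\frac t{1-t},\qquad\xi_S(t)=\frac{\mathbf 1[\tau_S\le t]-t}{\sqrt{t(1-t)}},\qquad Y_V(t)=\langle g_U-g_V,Z_{s(t)}\rangle.$$

Then $X_V(t)=N^{-1/2}\sum_{S\in\mathcal R}\Delta_V(S)\xi_S(t)$. The process $\xi_S$ is centered, has covariance $e^{-|s(t)-s(t')|/2}$, and is bounded by $\sqrt{2N/n_0}$ on $I$. The interval $s(I)$ has length $\ell=m\ln4-O(\ln^2m)$. Write $X_*$ and $Y_*$ for the infima of the two processes over all $V\ne U$ and $t\in I$.

**Step 1: the Gaussian probability.** We first show that every non-empty open convex set $G$ satisfies

$$81^{-\lambda(G)}e^{-\lambda(G)\ell}\le\Pr[Z_s\in G\text{ for }0\le s\le\ell]\le e^{-\lambda(G)\ell}.\tag{8}$$

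The probability equals $\langle1,P^G_\ell1\rangle$, where $P_s^G$ is the semigroup of the process killed on leaving $G$. This is a compact positive self-adjoint operator on $L^2(G,\gamma)$. Its largest eigenvalue is $e^{-\lambda(G)s}$, with an eigenfunction $\phi\ge0$ of norm $1$. This gives the upper bound, and also the lower bound $e^{-\lambda(G)\ell}\|\phi\|_1^2$.

Since $3^{-\lambda(G)}\phi=P^G_{\ln3}\phi\le P_{\ln3}\phi$, Lemma 3c gives $\|\phi\|_4\le3^{\lambda(G)}$. Hölder's inequality $1\le\|\phi\|_1^{1/3}\|\phi\|_4^{2/3}$ then gives $\|\phi\|_1\ge9^{-\lambda(G)}$, proving (8).

Let $h$ have entry $5/(c_1m)$ at the singletons of $U$ and entry zero elsewhere. Then $\langle g_U-g_V,h\rangle\ge5/m$ for all $V\ne U$. So, for $|u|\le4/m$,

$$C_f+h\subseteq\{z:\langle g_U-g_V,z\rangle\ge u\text{ for all }V\ne U\}\subseteq C_f-h.$$

The map $\phi(z)\mapsto\phi(z-h)e^{\langle h,z\rangle/2-|h|^2/4}$ takes test functions for $G$ to test functions for $G+h$. It preserves $\|\phi\|_2$ and changes $\|\nabla\phi\|_2$ by at most $|h|\,\|\phi\|_2/2$. Hence $\lambda(C_f\pm h)=\lambda+O(\sqrt{\ln m}/m)$. Now (8) yields

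$$\Pr[Y_*\ge u]=4^{-m\lambda}e^{O(\ln^3m)}\qquad\text{for }|u|\le4/m.\tag{9}$$

**Step 2: passing to a grid.** Choose a set $\Gamma\subset I$ of $O(m^7)$ points, including the endpoints, whose consecutive $s$-values differ by at most $m^{-6}$. Let $X_\Gamma$ and $Y_\Gamma$ be the minima over $V\ne U$ and $t\in\Gamma$. We claim that, with probability $1-O(e^{-m^2})$,

$$X_*\ge X_\Gamma-1/m\qquad\text{and}\qquad Y_*\ge Y_\Gamma-1/m.\tag{10}$$

On a cell of the grid, $Y_V$ is distributed as a bounded multiple of $e^{-s/2}W(e^s)$ with $0\le s\le m^{-6}$, where $W$ is a Brownian motion. By the reflection principle, it moves by more than $1/m$ with probability $e^{-\Omega(m^4)}$. A union bound proves the claim for $Y$.

For $t\in I$, let $t'$ be the last grid point not exceeding $t$. Both $X_V(t)$ and $X_V(t)-X_V(t')$ are sums of independent centered terms of size $O(n_0^{-1/2})$. Their variances are $O(1)$ and $O(m^{-6})$, respectively. By Bernstein's inequality and a union bound, with probability $1-e^{-\Omega(m^4)}$ we have

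$$|X_V(t)|\le m^2\qquad\text{and}\qquad|X_V(t)-X_V(t')|\le\frac1{2m}$$

for all $V$ and all multiples $t$ of $1/N$ in $I$.

Except with probability $N/(m^2)!$, each interval between consecutive multiples contains fewer than $m^2$ labels. Across such an interval, $\sigma X_V$ then changes by $O(m^2)$ and $\sigma$ changes by a factor $1+O(1/n_0)$. So $X_V$ changes by $O(m^2/\sqrt{n_0})=o(1/m)$. This proves (10).

**Step 3: comparison on the grid.** Regard $X$ and $Y$ as vectors with $J=(D-1)|\Gamma|=m^{O(1)}$ coordinates $(V,t)$. We have $X=\sum_{S\subseteq A}x_S$, where $x_S(V,t)=N^{-1/2}\Delta_V(S)\xi_S(t)$ for $S\in\mathcal R$, and $x_S=0$ otherwise. By (3), $Y$ is distributed as $\sum_{S\subseteq A}y_S$, where $y_S(V,t)=N^{-1/2}\Delta_V(S)\zeta_S(s(t))$ and the $\zeta_S$ are independent one-dimensional copies of $Z$. For $S\in\mathcal R$, the vectors $x_S$ and $y_S$ have the same mean and covariance.

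For real $u$, define

$$F_u(x)=\prod_{i=1}^J\big(1+e^{-m^3(x_i-u)}\big)^{-1}\in(0,1).$$

This is at least $1/2$ if $\min_ix_i\ge u+1/m$, and at most $e^{-m^2}$ if $\min_ix_i\le u-1/m$.

Write $\|v\|=m^3\sum_i|v_i|$. The first three derivatives of $\ln(1+e^{-x})$ are bounded by $1$ in absolute value. Hence $e^{-\|v\|}\le F_u(x+v)/F_u(x)\le e^{\|v\|}$. For the same reason, the second-order Taylor polynomial at $x$ approximates $F_u(x+v)$ with error at most $\|v\|^3e^{\|v\|}F_u(x)$.

We always have $\|x_S\|=o(1)$, and $\mathbb E|\xi_S(t)|^3\le\sqrt{2N/n_0}$. Minkowski's inequality gives

$$\mathbb E\big[\|x_S\|^3e^{\|x_S\|}\big]\le\frac{m^{O(1)}}{N\sqrt{n_0}}=o(1/N).$$

Each coordinate of $y_S$ is Gaussian with variance $O(1/N)$. Jensen's inequality, applied to the average over the coordinates, gives

$$\mathbb E\big[\|y_S\|^3e^{\|y_S\|}\big]\le m^{O(1)}N^{-3/2},\qquad\mathbb E\,e^{\|y_S\|}\le1+m^{O(1)}N^{-1/2}.$$

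Therefore, uniformly in $x$ and $u$, the ratio $\mathbb EF_u(x+x_S)/\mathbb EF_u(x+y_S)$ is $1+o(1/N)$ for $S\in\mathcal R$, and $1+o(N^{-1/4})$ for the at most $N^{1/4}$ other votes. Replace the vectors $x_S$ by the vectors $y_S$ one at a time, each time conditioning on all other summands. We obtain $\mathbb EF_u(X)=(1+o(1))\,\mathbb EF_u(Y)$.

**Conclusion.** Steps 2 and 3 give

$$\Pr[X_*\ge u]\le2\,\mathbb EF_{u-1/m}(X)\le3\,\mathbb EF_{u-1/m}(Y)\le3\Pr[Y_*\ge u-3/m]+O(e^{-m^2}).$$

Exchanging the roles of $X$ and $Y$ gives

$$\Pr[Y_*\ge u+3/m]\le3\Pr[X_*\ge u]+O(e^{-m^2}).$$

Since $4^{-m\lambda}=e^{-O(m\ln m)}$, the additive errors are negligible, and the lemma follows from (9). ∎
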